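# THE PRICE OF AN UNKNOWN MASK: OPTIMAL RANDOM FEATURES FOR SPARSE TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many parameters does it take to learn a sparse layer if the architecture must be fixed before the mask is known? We determine this number up to an absolute constant. With $L\le\ln(1/q)$ normalization layers between frozen weights, each weight of a target with row density $q$ costs $\Theta(Lq^{-1/L})$ trainable parameters. The lower bound holds for every polynomial parameterization of degree $L$, even if only a small part of the target is to be recovered. Sparse random features attain it with exact reconstruction. The optimal price thus falls from $1/q$ to $\ln(1/q)$ as the depth grows, whereas Gaussian and orthogonal weights gain at most a factor of order $\ln(eL)$. The savings are also available to training. We prove that plain gradient descent on the BatchNorm scales of a fixed random network learns a linear or ReLU layer with $s$ weights and bounded degrees to relative error $O(\varepsilon)$, using $O(s\ln^2(1/q)/\varepsilon)$ parameters and no knowledge of the mask.

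## 1 INTRODUCTION

Can a frozen network profit from the sparsity of a target that it has never seen? Training only batch normalization (BN) parameters gives non-trivial accuracy, and at a fixed parameter budget deep networks do better than wide ones (Frankle et al., 2021). Existing theory reconstructs an arbitrary $n\times n$ target layer from about $n^2$ such parameters (Giannou et al., 2023; Burkholz, 2024). This cannot be improved for exact reconstruction of dense targets. Many tasks, however, are solved by sparse lottery tickets (Frankle & Carbin, 2019), and one would like to pay only for their nonzero weights.

The paper *Random Features for Normalization Layers* (Anonymous, n.d.; henceforth RFNL) pursues this goal. It constructs perfectly conditioned sparse features and uses neuron permutations to align them with the target. Its features turn out to be equivalent to a random mask on the original layer, and it concludes that nothing better is possible without knowledge of the task. A random mask hits a target of density $q$ once per $1/q$ parameters, so it gains nothing from the sparsity of a given target.

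We show that this conclusion is correct for one layer of features and fails for two or more, and we find the law that replaces it. Call the number of trainable parameters per recovered target weight the *price*.

| Model | Price |
|---|---|
| Random mask on the target layer | $1/q$ |
| Gaussian or orthogonal frozen weights, $L$ normalization layers | $\Omega\big(1/(q\ln(eL))\big)$ |
| Any parameterization of degree $L\le\ln(1/q)$ | $\Omega(Lq^{-1/L})$ |
| Routing features, exact reconstruction | $O(Lq^{-1/L})$ |
| Butterfly features, trained by gradient descent to error $O(\varepsilon)$ | $O(L^2q^{-1/L}/\varepsilon)$ |

### 1.1 CONTRIBUTIONS

1. We prove that $P$ parameters entering with degree $L$ recover at most $O(Pq^{1/L}/L+1)$ weights of a random ticket. No bound on their size or precision is assumed. The result extends to nonlinear students and to permuted and rescaled neurons.
2. We construct random features that match this bound for every $L\le\ln(1/q)$.
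3. We show that standard random weights remain close to the random mask. At logarithmic depth, the choice of feature distribution changes the price exponentially.
4. We prove that gradient descent, run on all layers at once, attains the optimal price up to a factor $L/\varepsilon$.

The results have limits. The constants are not optimized, so the gains concern low densities. The training theorem assumes Gaussian inputs, population gradients, and a single target layer. Finally, our features can also be read as the weights of a deep network with a fixed mask, so their advantage comes from depth and wiring.

### 1.2 RELATED WORK

**Expressiveness of normalization layers** Giannou et al. (2023) and Burkholz (2024) trade width for depth while the parameter count for a general layer stays quadratic. The former also treat low-rank targets. RFNL studies sparse targets with one layer of features.

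**Switching networks** The exponent $1/L$ is familiar from routing. A depth-$L$ network that realizes all permutations of $n$ inputs by disjoint paths needs $\Omega(n^{1+1/L})$ edges, and this suffices up to logarithms (Pippenger & Yao, 1982; Feldman et al., 1988). That lower bound does not cover dense frozen mixing, cancellation, or approximation. Our exact construction adapts the trees of concentrators from this literature (see also Pinsker, 1973). It removes the logarithm for each fixed target by varying the degree between layers.

**Algebraic lower bounds** Counting the dimension spanned by products of entries is due to Shoup & Smolensky (1996) and was developed by Raz (2010) and Kumar & Volk (2019). This count already obstructs exact representation. Our addition is an inequality that turns it into a sharp bound for approximation at every accuracy. Covering numbers do not suffice for this purpose. They allow $O(\ln(nL))$ nats per parameter (Zhang & Kileel, 2023), which is enough to name the position of a weight.

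**Structured matrices** Kaleidoscope matrices express every matrix with $s\ge n$ nonzeros using $O(s\ln n)$ parameters (Dao et al., 2020), without a training guarantee. We show that for $q\le n^{-\Omega(1)}$ this logarithm is necessary at logarithmic depth. We also use the known fact that a matrix whose complementary blocks have low rank admits a butterfly factorization (Li et al., 2015).

**Dynamics of BN** Scale invariance makes gradients orthogonal to the normalized weights and separates length from direction (Salimans & Kingma, 2016; Arora et al., 2019; Kohler et al., 2019). In our architecture, it also separates the dynamics of different target weights.

## 2 EXPRESSIVENESS OF STACKED NORMALIZATION LAYERS

**Background and notation** The target is a matrix $T\in\mathbb R^{n\times n}$. For an integer in-degree $1\le d<n$, put $q=d/n$ and $s=nd$. Matrix norms and inner products are Frobenius unless marked otherwise. The student has frozen weights $W^{(l)}$ and trainable scales $\gamma^{(l)}\in\mathbb R^{c_l}$, which absorb the normalization statistics:

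$$A(\gamma)=W^{(L+1)}\operatorname{diag}(\gamma^{(L)})\,W^{(L)}\cdots\operatorname{diag}(\gamma^{(1)})\,W^{(1)},\qquad P=\sum_{l=1}^L c_l. \tag{1}$$

More generally, a *model of size $P$ and degree $L$* is a map $A:\mathbb R^P\to\mathbb R^{n\times n}$ whose entries are polynomials of total degree at most $L$. This includes skip connections, tied parameters, low-rank adapters, and products of $L$ masked matrices. A model may be random, provided it is independent of the target.

**Target alignment** We measure the recovered part of the target by

$$G(T)=\sup_{\gamma,\ \lambda\in\mathbb R}\Big(\|T\|^2-\|T-\lambda A(\gamma)\|^2\Big)=\sup_\gamma\frac{\langle A(\gamma),T\rangle^2}{\|A(\gamma)\|^2},$$

with $0/0=0$. If the target weights are $\pm1$, then $G(T)$ is the effective number of recovered weights.

**Random tickets** A *$q$-spread ticket* has a random support $S$ with $\mathbb P(K\subseteq S)\le q^{|K|}$ for every set $K$ of positions, and independent uniform signs on $S$. The term follows Frankston et al. (2021). Examples are iid $\mathrm{Ber}(q)$ masks and masks in which each row independently picks $d$ uniformly random columns.

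**Theorem 2.1** (Price of alignment)**.** *Let $T$ be a $q$-spread ticket and $A$ a model of size $P$ and degree $L$. If $\kappa>0$ and $\sigma:=(e^{2\kappa}q)^{1/L}<1$, then*

$$\mathbb E\,e^{\kappa G(T)}\le 2(1-\sigma)^{-P}. \tag{2}$$

*In particular, for $L\le\ln(1/q)$ and $u\ge0$,*

$$\mathbb P\Big(G(T)\ge\frac{11P}{Lq^{-1/L}}+u\Big)\le2e^{-Lu/4},\qquad \mathbb E\,G(T)\le\frac{11P}{Lq^{-1/L}}+3. \tag{3}$$

*Proof Outline.* The products of $k$ distinct entries of $A(\gamma)$ lie in a fixed space of small dimension. The corresponding products of a ticket have a small projection onto that space. We combine all $k$ in the polynomial $\prod_{ij}(1+\mu A_{ij}T_{ij})$. At a suitable complex $\mu$, no factor can vanish and the modulus controls $e^{\kappa G}$. Appendix A.1 has the details.

The bound is linear in $P$, so a student gets no discount for recovering only part of the target. For example, every bilinear parameterization needs $\Omega(n\sqrt s)$ parameters to halve the squared error.

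Inequality (2) also covers larger depths. Taking $\kappa=\frac14\ln(1/q)$ and using $(1-e^{-a})^{-1}\le1+1/a$ gives

$$\mathbb E\,G(T)\le\frac{4P\ln\big(1+2L/\ln(1/q)\big)+3}{\ln(1/q)}.$$

The price is therefore $\Omega(\ln(1/q))$ whenever $L=O(\ln(1/q))$. A constant price requires depth polynomial in $1/q$.

**Do nonlinearities help?** Consider a feed-forward student $f$ with $P$ neurons, at most $L$ of them on any path. Each neuron computes $\phi(\gamma z+\beta)$, where $\phi$ is Lipschitz and $z$ is a frozen linear combination of inputs and earlier neurons. The outputs are frozen linear combinations too.

**Corollary 2.2** (Nonlinear students)**.** *There is a model of size $P$ and degree $L$, depending only on the frozen weights, such that the following holds for all scales and shifts.*

*(a) If $f(x)-Tx$ is constant on a nonempty open set, then $G(T)=\|T\|^2$.*

*(b) Let $x\sim N(0,I)$. If $\mathbb E\|f(x)-\mathrm{ReLU}(Tx)\|^2\le\|T\|^2/16$ and $\mathbb E\|\nabla f(x)\|^2\le K\|T\|^2$, then $G(T)\ge\|T\|^2/(16K)$.*

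The target itself has $K=1/2$. A nonlinear student can thus undercut the price only by being much more sensitive to its input than the target is. See Appendix A.2.

### 2.1 STANDARD WEIGHTS CANNOT EXPLOIT SPARSITY

A rotation invariant first layer cannot distinguish a sparse target from a rotated, dense one. Depth does little to repair this.

**Theorem 2.3** (Standard features)**.** *In (1), let $W^{(1)}$ be independent of the other weights, with a law that is invariant under right multiplication by orthogonal matrices. Then every fixed $T$ satisfies*

$$\mathbb E\,G(T)\le33\,\lceil\ln(eL)\rceil\,P\,\|T\|_{\rm op}^2/n.$$

The assumption holds for He normal and random orthogonal initialization. A ticket with random signs and at most $d\ge\ln n$ entries per row and column has $\|T\|_{\rm op}^2=O(d)$ with high probability (Bandeira & van Handel, 2016). Standard features then recover only $O(Pq\ln(eL))$ weights. Appendix A.3 contains the proof.

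## 3 OPTIMAL RANDOM FEATURES

**Features from graphs** Take a layered directed graph with the inputs at level $0$ and the outputs at level $L$. Assign one feature to each edge. Frozen weights equal to one connect each input to the edges leaving it, each edge to the edges that continue it, and each final edge to its output. All other weights are zero.

This is a student of the form (1). The entry $A_{ij}(\gamma)$ is the sum, over all paths from $j$ to $i$, of the products of their scales. A forward pass takes $O(P+n)$ operations. The complete bipartite graph gives the ID cond features of RFNL.

**Routing features** We split the outputs into nested groups. A group of $g$ outputs uses at most $gd$ inputs and is given $8gd$ nodes to hold them. Each node of the enclosing group has a few random edges into these nodes. The scales decide which inputs are passed on, and the last layer applies the target weights.

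**Theorem 3.1** (Exact reconstruction)**.** *Let $1\le L\le\ln(1/q)$. There are random graph features with $c_l\le900\,q^{-1/L}s$ for all $l$ and the following property. Each $T$ with at most $d$ nonzeros per row equals $A(\gamma)$ for some $\gamma$ with probability at least $1-n^{-2}$.*

*With $P=O(q^{-1/L}s\ln(1/q))$, a single graph of depth $L$ represents all such targets.*

Appendix A.4 gives the construction. For $L=\lfloor\ln(1/q)\rfloor$, both versions use $O(s\ln(1/q))$ parameters. Deep targets are reconstructed layer by layer. If the student has ReLUs inside a block, shifts keep them in their linear range on bounded inputs, as in Giannou et al. (2023).

Applying (3) to tickets with exactly $d$ entries per row gives the matching lower bound.

**Conclusion.** *Let $s\ge12$ and $1\le L\le\ln(1/q)$. Let $P^*$ be the least size of a random student (1) that represents each target of in-degree at most $d$ with probability at least $1/2$. Then*

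$$\tfrac1{44}\,Lq^{-1/L}s\ \le\ P^*\ \le\ 900\,Lq^{-1/L}s.$$

*The same bounds hold if the student only has to halve the expected squared error, and if arbitrary models of degree $L$ are admitted.*

**Butterfly features** A second design has exactly one path from each input to each output, which makes it suitable for training. Fix $L\ge2$ and $\varepsilon\in(0,1]$. Let $M=2^h$ be the largest power of two not exceeding $\max\{1,\varepsilon/(3Lq)\}$, and put $m_l=2^{\lfloor lh/L\rfloor}$ for $0\le l\le L$.

Order the rows and the columns independently and uniformly at random. For $1\le l<L$, cut the rows into consecutive intervals of length $M/m_l$ and the columns into consecutive intervals of length $m_l$. The last intervals may be shorter. The nodes of level $l$ are the resulting rectangles $I\times J$. The edges are as follows.

- Input $j$ is joined to each node of level $1$ with $j\in J$.
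- A node $I'\times J'$ is joined to a node $I\times J$ of the next level if $I\subseteq I'$ and $J'\subseteq J$.
- A node of level $L-1$ is joined to each output $i\in I$.

The unique path from $j$ to $i$ visits the rectangles that contain $(i,j)$.

**Theorem 3.2** (Arbitrary masks)**.** *Butterfly features have $P\le48L^2q^{-1/L}s/\varepsilon$. Every $T$ with at most $s$ nonzeros, in any positions, satisfies $\mathbb E\inf_\gamma\|A(\gamma)-T\|^2\le\varepsilon\|T\|^2$.*

For fixed depth and accuracy, the price $\Theta(q^{-1/L})$ thus needs no assumption on the degrees. See Appendix A.5.

## 4 PERMUTATION INVARIANCE

RFNL reduces the number of features by permuting and rescaling target neurons. To bound what these symmetries can contribute, we grant them on both sides of the layer. Let

$$G_{\rm sym}(T)=\sup\big(\|T\|^2-\|T-U_2A(\gamma)U_1\|^2\big),$$

where the supremum is over $\gamma$ and over all $U_1,U_2$ that are products of a permutation matrix and a diagonal matrix.

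**Theorem 4.1** (Alignment under symmetries)**.** *Let $T$ be a $q$-spread ticket and $A$ a model of size $P$ and degree $L\le\ln(1/q)$. With probability at least $1-4e^{-Lu/4}$,*

$$G_{\rm sym}(T)\le\frac{11P}{Lq^{-1/L}}+\frac{8n\ln(6n)}{L}+u.$$

Symmetries are worth at most $O(\ln n)$ weights per neuron, so they leave the order of the price unchanged once $d\gg\ln n$. For $L=1$, this confirms the conclusion of RFNL in that regime: no single layer of features beats a random mask by more than a constant factor. The proof is in Appendix A.6.

## 5 TRAINING FROM SCRATCH

We now train butterfly features with the normalization in place. Let $x\sim N(0,I)$. The feature on an edge $(v',v)$ outputs $\gamma_{v'v}z_{v'}/\operatorname{std}(z_{v'})$. The value $z_v$ of a node is the sum of its incoming features, and $z_j=x_j$ at the inputs. Standard deviations are population values, and gradients pass through them. All means vanish, and the shifts are held at zero.

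The block computes a linear map $Ax$. We consider the two losses

$$\mathcal L_{\rm lin}=\tfrac12\,\mathbb E\|Ax-Tx\|^2,\qquad\mathcal L_{\rm ReLU}=\mathbb E\|\mathrm{ReLU}(Ax)-\mathrm{ReLU}(Tx)\|^2,$$

with the convention $\mathrm{ReLU}'(0)=1$. Both are at most $\|A-T\|^2$. The scales of the last layer start at $0$ and all others at $1$. Gradient descent updates all scales simultaneously with one step size $\eta$. We write $A_k$ for the map after $k$ steps.

**Theorem 5.1** (Gradient descent finds the mask)**.** *Let $T$ have at most $d$ nonzeros in each row and each column, and rows of norm at most $1$. For either loss, every $\eta\in(0,1]$, and every $k\ge1$,*

$$\mathbb E\|A_k-T\|^2\le C\Big(\big(\varepsilon+e^{-\eta k/20}\big)\|T\|^2+\frac{\varepsilon n^2}{\eta k}\Big).$$

*Here $C$ is an absolute constant, and the expectation is over the frozen features.*

*Proof Outline.* Most target weights have a path that shares no hidden node with the path of another target weight. BN makes the row norms of $A$ independent of the hidden scales, so the nodes on such a path feel only this one weight. Each node turns monotonically towards the correct incoming edge and switches the others off. The last layer then solves a perturbed single-neuron problem. Appendix A.7 gives the full argument.

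For unit rows and $\eta=1$, the relative error is $O(\varepsilon)$ after $O(n+\ln(1/\varepsilon))$ steps, at every depth. With $L\approx\ln(1/q)$, the network has $O(s\ln^2(1/q)/\varepsilon)$ parameters. Nothing is pruned or regrown.

The lower bound applies to this class of targets. Draw a $\mathrm{Ber}(q/2)$ mask and clear all rows and columns with more than $d$ entries. The result is $q$-spread. Each entry survives with probability at least $1/4$, by Markov's inequality applied independently to its row and its column. For small $\varepsilon$, the parameter count is therefore optimal up to a factor $O(L/\varepsilon)$.

The error floor can be removed by one convex step.

**Corollary 5.2** (Vanishing error)**.** *Let $T$ be as above. Train $\lceil\log_2(s/\delta)\rceil$ independent butterfly blocks with $\varepsilon=1/2$ separately on $\mathcal L_{\rm lin}$ for $k$ steps. Add their outputs and refit the last scales by least squares. With probability at least $1-\delta$, the resulting error tends to zero exponentially in $k$.*

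## 6 DISCUSSION

Frozen random features can exploit the sparsity of a target without any information about its mask. The cost of not knowing the mask is a factor $\Theta(Lq^{-1/L})$, and no parameterization of the same degree is cheaper. One layer of features is exactly the case in which sparsity brings no gain, which explains the negative finding of RFNL. The gain also requires structured randomness, since rotation invariant weights forfeit almost all of it.

We have not shown that a single run of gradient descent achieves exact recovery at the optimal price. Guarantees for stochastic gradients, for targets that are only approximately sparse, and for several target layers trained jointly also remain open.

## REFERENCES

Anonymous. Random features for normalization layers. Manuscript under double-blind review, n.d.

S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

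A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 2016.

A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Foundations of Computational Mathematics*, 2002.

R. Burkholz. Batch normalization is sufficient for universal function approximation in CNNs. *ICLR*, 2024.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

T. Dao, N. Sohoni, A. Gu, M. Eichhorn, A. Blonder, M. Leszczynski, A. Rudra, and C. Ré. Kaleidoscope: An efficient, learnable representation for all structured linear maps. *ICLR*, 2020.

P. Feldman, J. Friedman, and N. Pippenger. Wide-sense nonblocking networks. *SIAM Journal on Discrete Mathematics*, 1988.

J. Frankle and M. Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*, 2019.

J. Frankle, D. Schwab, and A. Morcos. Training BatchNorm and only BatchNorm. *ICLR*, 2021.

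K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 2021.

A. Giannou, S. Rajput, and D. Papailiopoulos. The expressive power of tuning only the normalization layers. *COLT*, 2023.

J. Kohler, H. Daneshmand, A. Lucchi, M. Zhou, K. Neymeyr, and T. Hofmann. Exponential convergence rates for batch normalization. *AISTATS*, 2019.

M. Kumar and B. L. Volk. Lower bounds for matrix factorization. arXiv:1904.01182, 2019.

Y. Li, H. Yang, E. Martin, K. Ho, and L. Ying. Butterfly factorization. *Multiscale Modeling & Simulation*, 2015.

M. Pinsker. On the complexity of a concentrator. *International Teletraffic Congress*, 1973.

N. Pippenger and A. Yao. Rearrangeable networks with limited depth. *SIAM Journal on Algebraic and Discrete Methods*, 1982.

R. Raz. Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing*, 2010.

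T. Salimans and D. Kingma. Weight normalization. *NeurIPS*, 2016.

V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 1996.

Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond. arXiv:2311.05116, 2023.

W. Ziemer. *Weakly Differentiable Functions*. Springer, 1989.

## A APPENDIX

### A.1 Proof of Theorem 2.1

By conditioning, we may assume that the model is deterministic.

**Dimension count.** For a matrix $X$, let $X^{[k]}$ be the vector of products $\prod_{p\in K}X_p$, indexed by the $k$-element sets $K$ of positions. Thus $X^{[0]}=1$. Let $V_k$ be the span of all vectors $A(\gamma)^{[k]}$, and let $\Pi_k$ be the orthogonal projection onto it.

The map $\gamma\mapsto A(\gamma)^{[k]}$ is a polynomial of degree at most $Lk$. Its values lie in the span of its coefficient vectors. Hence

$$\dim V_k\le\#\{\alpha\in\mathbb N_0^P:|\alpha|\le Lk\}\le\sum_{\alpha\in\mathbb N_0^P}\sigma^{|\alpha|-Lk}=\sigma^{-Lk}(1-\sigma)^{-P}. \tag{4}$$

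Because of the random signs, the second moment matrix of $T^{[k]}$ is diagonal. Its entries are at most $q^k$, so $\mathbb E\|\Pi_kT^{[k]}\|^2\le q^k\dim V_k$. Put

$$z=e^{2\kappa}/2,\qquad Z=\sum_kz^k\|\Pi_kT^{[k]}\|^2.$$

Since $zq\sigma^{-L}=1/2$, we obtain

$$\mathbb EZ\le2(1-\sigma)^{-P}. \tag{5}$$

**A scalar inequality.** As $e^{2\kappa}\ge2e\kappa>4\kappa$, there is a $\mu\in\mathbb C$ with $\operatorname{Re}\mu=\kappa$ and $|\mu|^2=\kappa e^{2\kappa}/4=z\kappa/2$.

Let $F(y)=\exp(2\kappa y-\kappa y^2/2)$. Then $F(0)=1$ and $F'(0)=2\kappa$. With $v=\kappa(y-2)^2$,

$$F''(y)=\kappa e^{2\kappa}(v-1)e^{-v/2}\le2e^{-3/2}\kappa e^{2\kappa}\le2|\mu|^2.$$

Taylor's theorem gives, for all real $y$,

$$F(y)\le1+2\kappa y+|\mu|^2y^2=|1+\mu y|^2. \tag{6}$$

**Comparison with the alignment.** Let $X=\lambda A(\gamma)$, so that $X^{[k]}\in V_k$. Expanding the product gives

$$\prod_p(1+\mu X_pT_p)=\sum_k\mu^k\langle X^{[k]},\Pi_kT^{[k]}\rangle.$$

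By Cauchy–Schwarz, the squared modulus of the right side is at most

$$Z\sum_k(\kappa/2)^k\|X^{[k]}\|^2=Z\prod_p(1+\kappa X_p^2/2)\le Ze^{\kappa\|X\|^2/2}.$$

By (6) and $|T_p|\le1$, the squared modulus of the left side is at least $\exp(2\kappa\langle X,T\rangle-\kappa\|X\|^2/2)$. Therefore

$$\exp\big(\kappa(\|T\|^2-\|T-X\|^2)\big)\le Z.$$

The right side does not depend on $X$. Thus $e^{\kappa G(T)}\le Z$, and (5) proves (2).

**Choice of $\kappa$.** For $L\le\ln(1/q)$, take $\kappa=L/4$. Then $\sigma=e^{1/2}q^{1/L}\le e^{-1/2}$. Convexity gives $-\ln(1-\sigma)\le1.6\,\sigma\le\frac{11}4q^{1/L}$. Markov's inequality yields the tail bound in (3). Jensen's inequality and $4\ln2<3$ yield the bound on the mean. □

### A.2 Proof of Corollary 2.2

We use the chain rule for Lipschitz functions (Ziemer, 1989, Thm. 2.1.11). At almost every $x$, it shows that the gradient of each neuron is a real multiple of the gradient of its input $z$. Treat these $P$ multipliers as variables.

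Each entry of $\nabla f(x)$ is a sum over paths of frozen weights times at most $L$ multipliers. This defines a model of size $P$ and degree $L$ whose image contains $\nabla f(x)$ almost everywhere. Part (a) follows.

For (b), we have $\mathbb E\langle\mathrm{ReLU}(Tx),Tx\rangle=\|T\|^2/2$. Gaussian integration by parts and Cauchy–Schwarz give

$$\mathbb E\langle\nabla f(x),T\rangle=\mathbb E\langle f(x),Tx\rangle\ge\tfrac12\|T\|^2-\tfrac14\|T\|^2.$$

On the other hand, $\langle\nabla f(x),T\rangle\le\sqrt{G(T)}\,\|\nabla f(x)\|$ almost everywhere. Hence $\|T\|^2/4\le\sqrt{KG(T)}\,\|T\|$. □

### A.3 Proof of Theorem 2.3

By invariance, it suffices to bound $\mathbb E\,G(TQ)$ for a fixed model and a Haar orthogonal matrix $Q$. The function $G$ is convex and homogeneous of degree two, so we may assume $\|T\|_{\rm op}=1$.

**Reduction to a Gaussian target.** Write a standard Gaussian $n\times n$ matrix as $Y=HQ$, with $H=(YY^\top)^{1/2}$ independent of $Q$. By symmetry, $\mathbb EH=aI$ for a scalar $a$. We have $\mathbb E\operatorname{tr}H^2=n^2$ and $\mathbb E\operatorname{tr}H^4=2n^3+n^2\le3n^3$. Hölder's inequality gives $\mathbb E\operatorname{tr}H\ge n^3/\sqrt{3n^3}$, so $a^2\ge n/3$. Therefore

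$$\mathbb E\,G(TQ)\le\frac3n\,\mathbb E\,G(TY)\le\frac3n\,\mathbb E\,G(Y).$$

The first step is Jensen's inequality, conditionally on $Q$. The second holds because $T$ is a convex combination of orthogonal matrices.

**Tensor powers.** We use a moment comparison in the style of Barvinok (2002). Let $\tilde Y=Y+\mathrm iY'$ with an independent copy $Y'$. Let $\Pi$ project onto the span of the tensors $A(\gamma)^{\otimes k}$, which has dimension at most $\binom{P+Lk}P$.

Since $A(\gamma)$ is real, $|\langle A(\gamma),Y\rangle|\le|\langle A(\gamma),\tilde Y\rangle|$. Hence $G(Y)^k\le\|\Pi\tilde Y^{\otimes k}\|^2$. By Wick's formula, the second moment operator of $\tilde Y^{\otimes k}$ is $2^kk!$ times the projection onto symmetric tensors. It follows that

$$\mathbb E\,G(Y)\le2k\binom{P+Lk}P^{1/k}.$$

Choose $k=rP$ with $r=\lceil\ln(eL)\rceil$. The last factor is at most $(e(1+Lr))^{1/r}\le(eL)^{1/r}(1+r)^{1/r}\le2e$. The claim follows from $12e<33$. □

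### A.4 Proof of Theorem 3.1

We first record the standard estimate for random concentrators.

**Lemma A.1.** *Let each of $N$ sources choose $r\ge4$ neighbors independently and uniformly among $w=8m$ sinks.*

*(a) A fixed set of at most $m$ sources can be matched to distinct sinks with probability at least $1-w^{3-r}$.*

*(b) If $N\le Bw$ and $r\ge4+\log_8B$, then with probability at least $6/7$ every set of at most $m$ sources can be matched.*

*Proof.* Consider $N'$ of the sources. By Hall's theorem, the probability that some set of at most $m$ of them cannot be matched is at most

$$\sum_{j=1}^m\binom{N'}j\binom wj\Big(\frac jw\Big)^{rj}\le\sum_{j=1}^m\Big[\frac{e^2N'}w\Big(\frac jw\Big)^{r-2}\Big]^j.$$

In (a), we have $e^2N'/w<1$ and $(j/w)^j\le1/w$ for $1\le j\le m$. The sum is thus at most $mw^{2-r}\le w^{3-r}$. In (b), the bracket is at most $e^2/64<1/8$. □

**Parameters.** Put $B=28q^{-1/L}\ge76$ and $R=\lceil4+\log_8B\rceil$. Then $7\le R\le\sqrt B$. Let $g_1=\lceil B\rceil$, and for $1\le k<L$ define

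$$r_k=\min\{R,\lceil9L/k\rceil\},\qquad b_k=\lceil B/r_k\rceil,\qquad g_{k+1}=b_kg_k.$$

We have $r_k\ge7$, $\sqrt B\le b_k\le B$, $b_kr_k\le2B$, and $g_k\ge B^{k/2}$. Since $r_k\le10L/k$,

$$g_L\ge\frac{B^LL!}{(10L)^L}\ge\Big(\frac B{10e}\Big)^L\ge\frac nd.$$

Let $L'\le L$ be the least index with $g_{L'}d\ge n$. We build a graph of depth $L'$ and append $L-L'$ identity layers with $n$ edges each. If $L'=1$, the complete bipartite graph has $n^2\le g_1s$ edges and suffices. Assume now that $L'\ge2$.

**The graph.** For $1\le k<L'$, cut the outputs into consecutive intervals of length $g_k$, the last possibly shorter. Call these the $k$-groups. The partitions are nested. There are at most $2n/g_k$ such groups, because $g_k<n$.

Each $k$-group owns $w_k=8g_kd$ nodes at level $L'-k$. Its sources are the nodes of the enclosing $(k+1)$-group, or the inputs if $k=L'-1$. In both cases there are at most $b_kw_k\le Bw_k$ sources.

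Independently for each group, join the sources to the nodes as in Lemma A.1, with $r=r_k$ and $m=g_kd$. If $r_k=R$, condition on the event in part (b). Finally, join each output to all nodes of its $1$-group.

The layer entering the $k$-groups has at most

$$(2n/g_k)\,b_kw_kr_k=16\,b_kr_ks\le32Bs\le900\,q^{-1/L}s$$

edges. The last layer has $8g_1s\le16Bs$ edges.

**The scales.** The rows of a $k$-group use at most $g_kd$ columns of $T$. Starting from the inputs, we arrange that each input used by a group is held by a node of that group.

Suppose this holds for the enclosing group. Then the required inputs occupy at most $g_kd$ sources. With a fixed rule for breaking ties, this set of sources is independent of the edges entering the present group. Match it into the nodes of the group. Give the matched edges scale $1$ and all other entering edges scale $0$.

In the last layer, give the edge from the node holding $x_j$ to output $i$ the scale $T_{ij}$, and set the remaining scales to zero. If all matchings exist, then $A(\gamma)=T$.

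**Failure probability.** A matching can fail only if $r_k<R$, in which case $r_k\ge3+6L/k$. Moreover,

$$w_k\ge dB^{k/2}\ge(dB^L)^{k/(2L)}\ge n^{k/(2L)}.$$

By Lemma A.1(a), each group fails with probability at most $n^{-3}$. There are at most $\sum_{k\ge1}2nB^{-k/2}\le n$ groups, which proves the first claim.

**All targets at once.** Use $r_k=R$ and $g_1=b_k=\lceil q^{-1/L}\rceil$ instead. Again $g_L\ge n/d$ and $b_k\le B$, and now no matching can fail. Each layer has $O(Rq^{-1/L}s)$ edges, and $LR=O(\ln(1/q))$. □

### A.5 Proof of Theorem 3.2

**Size.** Put $b_l=m_l/m_{l-1}$. Then $b_l\le b_L=2^{\lceil h/L\rceil}\le2M^{1/L}$. An edge of layer $l$ is specified by a row interval of length $M/m_l$ and a column interval of length $m_{l-1}$. Since $\varepsilon/(6Lq)\le M\le n$,

$$c_l\le4n^2b_l/M\le8n^2(6Lq/\varepsilon)^{1-1/L}\le48Lq^{-1/L}s/\varepsilon.$$

**Collisions.** Two nonzero entries *collide* if some node contains both. If $M=1$, there are no collisions. Otherwise $3LqM\le\varepsilon$.

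Two given indices fall into a common interval of length $m$ with probability at most $m/n$. Two entries in different rows and different columns therefore share a node of a given level with probability at most $M/n^2$. Delete every entry involved in a collision of this kind, and call the result $T'$. Each entry is deleted with probability at most $\varepsilon$, since $LsM/n^2=LqM$. Thus $\mathbb E\|T-T'\|^2\le\varepsilon\|T\|^2$.

**Representation.** Within a node $I\times J$, any two nonzeros of $T'$ share a row or a column. Hence they all lie in one row or all lie in one column, and the block $T'[I,J]$ has rank at most one.

By induction on the level, we let each node compute a linear form that spans the row space of its block. This is immediate at level $1$. At a later node, the restriction of a row of $T'[I,J]$ to the columns of a predecessor $I'\times J'$ is a row of $T'[I',J']$. The whole row is thus a linear combination of the forms computed by the predecessors. The same argument applies to the outputs, which gives $A(\gamma)=T'$. □

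### A.6 Proof of Theorem 4.1

Fix the two permutations, and repeat Appendix A.1 with $X=U_2A(\gamma)U_1$. Now $X^{[k]}$ has degree at most $Lk$ in $\gamma$ and degree $2k$ in the $2n$ diagonal variables.

Count the monomials in the new variables as in (4), with $5/6$ in place of $\sigma$. This multiplies the bound on $\dim V_k$ by $(6/5)^{2k}6^{2n}$. Since $\sum_k(0.72)^k<4$, inequality (5) becomes $\mathbb EZ\le4\cdot6^{2n}(1-\sigma)^{-P}$.

Summing over the at most $n^{2n}$ pairs of permutations gives

$$\mathbb E\,e^{\kappa G_{\rm sym}(T)}\le4(6n)^{2n}(1-\sigma)^{-P}.$$

Take $\kappa=L/4$ and apply Markov's inequality as before. □

### A.7 Proofs of Theorem 5.1 and Corollary 5.2

**Step 1: Isolated entries.** Call a nonzero entry *isolated* if it collides with no other. At a given level, it collides with an entry of its own row with probability at most $dM/n=qM$. The same bound holds for its own column and, by Appendix A.5, for the remaining entries. Each entry is therefore isolated with probability at least $1-\varepsilon$. If $T^{\rm col}$ denotes the non-isolated part of $T$, then

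$$\mathbb E\|T^{\rm col}\|^2\le\varepsilon\|T\|^2. \tag{7}$$

From now on, the features are fixed.

**Step 2: The effect of normalization.** Let $\gamma_v$ be the vector of scales entering a hidden node $v=I\times J$. The predecessors of $v$ depend on disjoint sets of inputs, so $\operatorname{std}(z_v)=\|\gamma_v\|$. The normalized value of $v$ is $\langle\psi_v,x\rangle$, where

$$\psi_v=\sum_{v'}\frac{\gamma_{v'v}}{\|\gamma_v\|}\,\psi_{v'},\qquad\psi_j=\mathbf e_j\ \text{ at the inputs}.$$

Each $\psi_v$ is a unit vector supported on $J$. The loss is invariant under positive rescaling of $\gamma_v$, so its gradient is orthogonal to $\gamma_v$. Hence $\|\gamma_v\|\ge1$ at all times, and the iteration is well defined.

Consider output $i$. Let $a$ and $t$ be the $i$-th rows of $A$ and $T$, and let $u$ be the vector of scales entering $i$. Then $a=\Psi u$, where the columns $\psi_v$ of $\Psi$ are orthonormal. In particular, $\|a\|=\|u\|$ does not depend on the hidden scales.

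Let $\vartheta$ be the angle between $a$ and $t$. By Cho & Saul (2009), this row contributes

$$\ell(a)=\tfrac12\|a\|^2+\tfrac12\|t\|^2-\tfrac1\pi\|a\|\|t\|\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big)$$

to $\mathcal L_{\rm ReLU}$. Its gradient is

$$\nabla\ell=a-\alpha\frac a{\|a\|}-\omega t,\qquad\alpha=\frac{\|t\|\sin\vartheta}\pi,\qquad\omega=1-\frac\vartheta\pi. \tag{8}$$

If the loss is linear, or if $a=0$ or $t=0$, then (8) holds with $\vartheta:=0$ and the middle term omitted. In all cases, the last layer is updated by

$$u^+=(1-\eta)u+\eta\alpha\frac u{\|u\|}+\eta\omega\Psi^\top t. \tag{9}$$

Since $\alpha+\omega\|t\|\le\|t\|$, induction gives $\|u\|\le\|t\|\le1$ at all times.

Derivatives of $a$ with respect to hidden scales are orthogonal to $a$, so only the last term of (8) acts on them. Moreover, $A_{ij}$ depends on $\gamma_v$ only if $(i,j)\in v$. Writing $\omega_i$ for the value of $\omega$ in row $i$, we obtain

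$$\nabla_{\gamma_v}\mathcal L=-\sum_{(i,j)\in v}\omega_iT_{ij}\nabla_{\gamma_v}A_{ij}. \tag{10}$$

**Step 3: Isolated paths align monotonically.** Let $(i,j)$ be isolated, with value $\tau=T_{ij}$ and hidden nodes $v_1,\dots,v_{L-1}$. Let $\theta_l$ be the angle between $\gamma_{v_l}$ and the coordinate vector of the edge by which the path enters $v_l$. Put

$$\rho_l=\|\gamma_{v_l}\|,\qquad\chi=\prod_{l<L}\cos\theta_l,\qquad p=\tau\,u_{v_{L-1}}.$$

Then $\chi$ is the $j$-th coordinate of $\psi_{v_{L-1}}$, and $\tau A_{ij}=p\chi$. A node of level $l$ has at most $b_l$ predecessors. Initially, therefore, $p=0$, $\rho_l^2\le b_l$, and $\chi\ge\chi_0:=m_{L-1}^{-1/2}$.

We show by induction that $0\le p\le1$ and that each $\theta_l$ is nonincreasing in $[0,\pi/2)$. The bound $p\le1$ follows from Step 2. By isolation, $\langle\psi_{v_{L-1}},t\rangle=\tau\chi$, so (9) gives

$$p^+\ge(1-\eta)p+\eta\omega\tau^2\chi\ge0. \tag{11}$$

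For $v=v_l$, the sum in (10) has one nonzero term. The gradient of $\cos\theta_l$ is orthogonal to $\gamma_{v_l}$, points towards the coordinate vector of the path, and has length $\sin\theta_l/\rho_l$. The update thus turns $\gamma_{v_l}$ towards this vector by an angle $\Delta$ with

$$\tan\Delta=\frac{\eta\omega p\chi\tan\theta_l}{\rho_l^2}\le\sin\theta_l. \tag{12}$$

The inequality uses $\chi\le\cos\theta_l$ and $\rho_l\ge1$. Hence $0\le\Delta\le\min\{\theta_l,\pi/4\}$ and $\theta_l^+=\theta_l-\Delta$. This completes the induction and shows that $\chi$ is nondecreasing.

The same update multiplies $\rho_l^2$ by $1+\tan^2\Delta\le e^{\tan\Delta}\le e^{4\Delta/\pi}$. Over all steps, the angles $\Delta$ sum to at most $\pi/2$. Thus $\rho_l^2\le e^2b_l$ at all times.

**Step 4: The rate of alignment.** Let $t^{\rm col}$ be the non-isolated part of a row $t$. For the ReLU loss, call the row *good* if $\|t^{\rm col}\|\le\|t\|/2$. For the linear loss, call every row good.

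Each isolated entry contributes $p\chi\ge0$ to $\langle a,t\rangle$. Hence $\langle a,t\rangle\ge-\|a\|\|t^{\rm col}\|$. A good row therefore has $\vartheta\le2\pi/3$ and $\omega\ge1/3$ at all times.

Consider an isolated entry of a good row. After $\lceil1/\eta\rceil\le2/\eta$ steps, (11) gives $p\ge(1-e^{-1})\tau^2\chi_0/3\ge\tau^2\chi_0/5$. We also have $\chi_0^2/b_l\ge1/(m_{L-1}b_L)=1/M$. From then on, (12) yields

$$\Delta\ge\frac\pi4\tan\Delta\ge\frac\pi{60e^2}\,\frac{\eta\tau^2}M\,\theta_l\ge\frac{\eta\tau^2}{150M}\,\theta_l.$$

Since $\frac\pi2e^{2/150}<2$, we get $\theta_l\le2\exp(-\eta\tau^2k/(150M))$ after any number $k$ of steps. Consequently,

$$\|\psi_{v_{L-1}}-\mathbf e_j\|^2=2(1-\chi)\le\sum_{l<L}\theta_l^2\le4L\exp\Big(-\frac{\eta\tau^2k}{75M}\Big). \tag{13}$$

If $M=1$, the left side is zero. Otherwise $LM\le\varepsilon/(3q)$. Using $ye^{-cy}\le1/(ec)$, we obtain in both cases

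$$\tau^2\|\psi_{v_{L-1}}-\mathbf e_j\|^2\le\frac{37\varepsilon}{q\eta k}. \tag{14}$$

**Step 5: The last layer.** Fix a good row. Write (8) as $\nabla\ell=a-t-\xi$, so that $\|\xi\|\le\|t\|(\sin\vartheta+\vartheta)/\pi$. There are two cases.

- If $\vartheta\le\pi/2$, then $\vartheta\le\frac\pi2\sin\vartheta$ and $\|t\|\sin\vartheta\le\|a-t\|$.
- If $\pi/2<\vartheta\le2\pi/3$, then $\sin\vartheta+\vartheta\le0.95\pi$ and $\|t\|\le\|a-t\|$.

In both cases $\|\xi\|\le0.95\,\|a-t\|$.

Define $u^*_v=T_{ij}$ if $v$ is the last hidden node of an isolated entry $(i,j)$ of this row, and $u^*_v=0$ otherwise. Let $D_k=\|u-u^*\|$ and $\zeta_k=\|t-\Psi u^*\|$ after $k$ steps. The column intervals of these nodes are disjoint and avoid the support of $t^{\rm col}$. Therefore

$$\zeta_k^2=\|t^{\rm col}\|^2+\sum_{j:\ (i,j)\text{ isolated}}T_{ij}^2\,\|\psi_{v_{L-1}}-\mathbf e_j\|^2, \tag{15}$$

where $v_{L-1}$ belongs to the path of $(i,j)$. By Step 3, $\zeta_k$ is nonincreasing.

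The update of $u$ can be written as

$$u^+-u^*=(1-\eta)(u-u^*)+\eta\Psi^\top(t-\Psi u^*+\xi).$$

Since $\|a-t\|\le D_k+\zeta_k$, it follows that $D_{k+1}\le(1-\eta/20)D_k+2\eta\zeta_k$. We iterate this from step $k'=\lceil k/2\rceil$, where $D_{k'}\le2\|t\|$. After $k$ steps,

$$\|a-t\|\le2\|t\|\,e^{-\eta(k-1)/40}+41\,\zeta_{k'}. \tag{16}$$

**Step 6: Summation.** A row that is not good satisfies $\|a-t\|^2\le4\|t\|^2\le16\|t^{\rm col}\|^2$. For the good rows, square (16) and insert (15) and (14). There are at most $s$ isolated entries, and $s/q=n^2$. Summing over all rows gives

$$\|A_k-T\|^2\le C\Big(\|T^{\rm col}\|^2+e^{-\eta k/20}\|T\|^2+\frac{\varepsilon n^2}{\eta k}\Big).$$

Taking expectations and using (7) proves Theorem 5.1. □

**Proof of Corollary 5.2.** By Step 1 and a union bound, with probability at least $1-\delta$ every nonzero entry is isolated in at least one block. For each entry $(i,j)$, choose such a block and give the last edge of its path the scale $T_{ij}$. Set all other last scales to zero.

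For the linear loss, (13) holds for every isolated entry. By the triangle inequality, this choice has Frobenius error at most

$$\sum_{T_{ij}\ne0}2\sqrt L\,|T_{ij}|\exp\Big(-\frac{\eta T_{ij}^2k}{150M}\Big).$$

The least squares solution is at least as good. □
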